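\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for the double inertial FRAB algorithm]
{A short proof of strong convergence for the forward-reflected-anchored-backward algorithm with double inertial effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We give a short proof of Tran's theorem that the two-step inertial forward-reflected-anchored-backward algorithm, applied to a sum of generalized monotone operators, converges strongly to the solution nearest to the anchor. The proof consists of one inequality for a sum of squares and one subsequence argument. It needs no preliminary bound on the iterates and no auxiliary lemma on real sequences, and it allows a larger range of inertial parameters.

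\medskip
\noindent{\bf MSC Classification.} 47H05; 47J25; 49J40; 65K15.\par}

\section{Introduction}

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given $F:H\to2^H$ and an $L$-Lipschitz mapping $G:H\to H$, we consider the problem of finding $u\in H$ with
\begin{equation}\label{inc}
0\in Fu+Gu.
\end{equation}
Its solution set is written $\zer(F+G)$. When $F$ is a normal cone, \eqref{inc} is a variational inequality. When $F$ is a subdifferential and $G$ is a gradient, it is the optimality condition of a composite minimization problem.

The forward-backward method \cite{LM,Passty} can fail when $G$ is merely monotone and Lipschitz. Tseng \cite{Tseng} restored convergence with a second evaluation of $G$ in each step. Malitsky and Tam \cite{MT} showed that one evaluation suffices: for monotone operators and $0<\gamma<1/(2L)$, the iteration
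\[
u_{k+1}=(\Id+\gamma F)^{-1}(u_k-2\gamma Gu_k+\gamma Gu_{k-1})
\]
converges weakly. To obtain strong convergence, Izuchukwu, Reich, Shehu and Taiwo \cite{IRST} added an anchor $w^*$ in the manner of Halpern \cite{Halpern}:
\[
u_{k+1}=(\Id+\gamma F)^{-1}\big(\lambda_kw^*+(1-\lambda_k)u_k-\gamma Gu_k-\gamma(1-\lambda_k)(Gu_k-Gu_{k-1})\big).
\]
This is the forward-reflected-anchored-backward (FRAB) method. A version with two inertial terms was proposed in \cite{IAA}. Tran \cite[Theorem~3.1]{Tran} extended its strong convergence to the case where $F$ or $G$ may have a negative modulus of monotonicity, provided the two moduli have a nonnegative sum.

The proofs in \cite{IRST,Tran} have two stages, even in the absence of inertia. A first energy estimate, a check that the energy is nonnegative, and a lemma of Maing\'e \cite{Mainge07} show that the iterates are bounded. That bound then enters a second energy estimate, to which a lemma of Saejung and Yotkaew \cite{SY} is applied.

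In this paper we prove Tran's theorem in one stage. A change of variable absorbs the reflection and both inertial terms, and leads to an energy $E_k$ that is a sum of squares. We show that
\[
E_{k+1}\le E_k-\tau_k\big(\|u_{k+1}-w^*\|^2-\|u^*-w^*\|^2\big)-(\delta-M\tau_k)D_k,
\]
where $u^*$ is the solution nearest to $w^*$, $\tau_k$ is a fixed multiple of $\lambda_k$, $D_k$ is the sum of the last three squared step lengths, and $\delta,M>0$ are constants. So unless the energy drops by a definite multiple of $\tau_k$, the point $u_{k+1}$ is an approximate solution that is essentially no farther from $w^*$ than $u^*$ is. Such a point is close to $u^*$, and the theorem follows. The term $\|u_{k+1}-w^*\|^2$ also arises in the first stage of \cite{IRST,Tran}, where it is discarded. Keeping it is what makes a second stage unnecessary.

Several ingredients are borrowed. The change of variable and the estimate \eqref{first} are two-step versions of those used by Morin, Banert and Giselsson \cite[Lemma~3.1 and Corollary~4.1]{MBG} to prove weak convergence with one inertial term and no anchor. They also observed that only the sum, and not its Lipschitz part, has to be monotone. Estimates of this kind go back to Solodov and Svaiter \cite{SS}. The idea of examining only those indices at which the energy fails to decrease appreciably comes from \cite{Mainge08,SY}. Lemma~\ref{near} is the usual last step in the analysis of hybrid projection methods \cite{BC01,MX}. Our contribution is to combine these ideas through the inequality above. The only results used without proof are the textbook facts recalled in Section~\ref{prelim}.

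Section~\ref{prelim} collects the background. Section~\ref{main} contains the algorithm, the energy inequality and the convergence theorem. Section~\ref{appl} records three special cases, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Notions from convex analysis}
If $K\subseteq H$ is nonempty, closed and convex, each $w\in H$ has a unique nearest point $P_Kw$ in $K$, and
\begin{equation}\label{proj}
\langle w-P_Kw,\,z-P_Kw\rangle\le0\qquad\text{for all }z\in K.
\end{equation}
Expanding the squares shows that, for all $p,q,y,z\in H$,
\begin{equation}\label{four}
2\langle p-q,\,y-z\rangle=\|p-z\|^2-\|q-z\|^2+\|q-y\|^2-\|p-y\|^2.
\end{equation}

\subsection{Monotone operators}

\begin{definition}[see \cite{DP}]
Let $\mu\in\R$. An operator $A:H\to2^H$ is \emph{$\mu$-monotone} if $\langle a-b,x-y\rangle\ge\mu\|x-y\|^2$ whenever $a\in Ax$ and $b\in Ay$. It is \emph{maximal $\mu$-monotone} if, in addition, it has no proper $\mu$-monotone extension. For $\mu=0$ the prefix is dropped. The \emph{resolvent} of $A$ with parameter $\gamma>0$ is $J_{\gamma A}=(\Id+\gamma A)^{-1}$.
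\end{definition}

We use the following standard properties of a maximal monotone operator $A$; see \cite[Chapters~20--24]{BC}.
\begin{itemize}
\item[(M1)] For each $\gamma>0$, $J_{\gamma A}$ is single-valued and defined on all of $H$.
\item[(M2)] If $B:H\to H$ is monotone and continuous, then $A+B$ is maximal monotone.
\item[(M3)] The set $\zer A$ is closed and convex. If $a_j\in Ay_j$, $a_j\to0$ and $y_j\rightharpoonup y$, then $y\in\zer A$.
\end{itemize}

\begin{lemma}\label{near}
Let $A$ be maximal monotone with $\zer A\ne\emptyset$, let $w^*\in H$, and put $u^*=P_{\zer A}w^*$. If $a_j\in Ay_j$, $a_j\to0$ and $\limsup_j\|y_j-w^*\|\le\|u^*-w^*\|$, then $y_j\to u^*$.
\end{lemma}

\begin{proof}
The sequence $\{y_j\}$ is bounded, and its weak cluster points lie in $\zer A$ by (M3). Hence $\limsup_j\langle w^*-u^*,y_j-u^*\rangle\le0$ by \eqref{proj}. Now take the upper limit in
\[
\|y_j-u^*\|^2=\|y_j-w^*\|^2-\|u^*-w^*\|^2+2\langle w^*-u^*,y_j-u^*\rangle.\qedhere
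\]
\end{proof}

\section{Algorithm and convergence analysis}\label{main}

\begin{algorithm}[\cite{IAA,Tran}]\label{alg}
Fix $\gamma>0$, $\theta_1,\theta_2\in\R$, $\{\lambda_k\}\subseteq(0,1)$ and $w^*,u_{-1},u_0,u_1\in H$. For $k\ge1$, compute
\begin{equation}\label{iter}
\begin{aligned}
v_k&=u_k+\theta_1(u_k-u_{k-1})+\theta_2(u_{k-1}-u_{k-2})-\gamma(Gu_k-Gu_{k-1}),\\
u_{k+1}&=J_{\gamma F}\big(\lambda_kw^*+(1-\lambda_k)v_k-\gamma Gu_k\big).
\end{aligned}
\end{equation}
\end{algorithm}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $F$ is maximal $\mu_F$-monotone and $1+\gamma\mu_F>0$.
\item $G$ is $\mu_G$-monotone and $L$-Lipschitz, and $\mu_F+\mu_G\ge0$.
\item $\zer(F+G)\ne\emptyset$.
\item The parameters satisfy
\begin{equation}\label{par}
2\big(\gamma L+|\theta_1+\theta_2|+|\theta_2|\big)<1-\theta_1-\theta_2.
\end{equation}
\end{enumerate}
\end{assumption}

Subtracting $\mu_F\Id$ is an inclusion-preserving bijection from the $\mu_F$-monotone operators to the monotone ones, so $F'=F-\mu_F\Id$ is maximal monotone. Since $\Id+\gamma F=(1+\gamma\mu_F)\Id+\gamma F'$, the iteration is well defined by (M1). Since $G+\mu_F\Id$ is monotone and continuous, $F+G=F'+(G+\mu_F\Id)$ is maximal monotone by (M2). The moduli $\mu_F,\mu_G$ play no further role.

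\begin{remark}\label{compare}
In place of \eqref{par}, \cite{Tran} requires
\[
0\le\theta_1<\frac{1-2\gamma L}{3},\qquad \frac{3\theta_1-1+2\gamma L}{3+4\theta_1}<\theta_2\le0.
\]
These conditions give $2\gamma L+3\theta_1+(3+4\theta_1)|\theta_2|<1$. They imply \eqref{par}, because $\theta_2\le0$ and so
\begin{equation}\label{implies}
2\big(\gamma L+|\theta_1+\theta_2|+|\theta_2|\big)+\theta_1+\theta_2\le2\gamma L+3|\theta_1|+3|\theta_2|<1.
\end{equation}
Thus Theorem~\ref{thm} below contains \cite[Theorem~3.1]{Tran}. The range \eqref{par} is strictly larger, as the choice $\gamma L=0.1$, $\theta_1=0.3$, $\theta_2=-0.3$ shows. For $\theta_2=0$ it is the range obtained for weak convergence in \cite[Corollary~5.1]{MBG}.
\end{remark}

\begin{remark}
The statements of the algorithm and the assumption in \cite{Tran} contain misprints in signs and parentheses. We have stated them as they are used in the proofs there; in particular, \eqref{iter} is equivalent to the inclusion \cite[(3.3)]{Tran}. The displayed update \cite[(3.1)]{Tran} has $-\theta_1$ in place of $\theta_1$. That sign is covered too, since \eqref{implies} remains true when $\theta_1$ is replaced by $-\theta_1$.
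\end{remark}

We now fix the notation for the proof. Let $u^*=P_{\zer(F+G)}w^*$ and
\[
s=1-\theta_1-\theta_2,\qquad \alpha=\frac{\gamma L+|\theta_1+\theta_2|}{s},\qquad \beta=\frac{|\theta_2|}{s},\qquad \tau_k=\frac{\lambda_k}{s}.
\]
Condition \eqref{par} says that $s>0$ and $\alpha+\beta+3\delta=\frac12$ for some $\delta>0$. Write
\[
d_k=u_k-u_{k-1},\qquad g_k=\gamma(Gu_k-Gu_{k-1}),\qquad D_k=\|d_{k+1}\|^2+\|d_k\|^2+\|d_{k-1}\|^2.
\]
For $k\ge1$, define the corrected iterate $x_k$ and the energy $E_k$ by
\begin{gather*}
x_k=u_k+e_k,\qquad\text{where}\quad e_k=\frac{(\theta_1+\theta_2)d_k+\theta_2d_{k-1}-g_k}{s},\\
E_k=\|x_k-u^*\|^2+\|e_k\|^2+(\beta+2\delta)\|d_k\|^2+\delta\|d_{k-1}\|^2.
\end{gather*}
We have $\|g_k\|\le\gamma L\|d_k\|$, hence $\|e_k\|\le\alpha\|d_k\|+\beta\|d_{k-1}\|$. Also $v_k-u_{k+1}=-d_{k+1}+\theta_1d_k+\theta_2d_{k-1}-g_k$. Since $\alpha+\beta<\frac12$, the Cauchy--Schwarz inequality gives
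\begin{equation}\label{small}
2\|e_k\|^2\le\alpha\|d_k\|^2+\beta\|d_{k-1}\|^2,\qquad \|v_k-u_{k+1}\|^2\le MD_k,
\end{equation}
with $M=1+(|\theta_1|+\gamma L)^2+\theta_2^2$.

\begin{lemma}\label{energy}
Under Assumption~\ref{ass}, for every $k\ge1$,
\begin{equation}\label{res}
a_k:=x_k-x_{k+1}+\tau_k(w^*-v_k)\in\frac{\gamma}{s}(F+G)u_{k+1},
\end{equation}
and $E_{k+1}\le E_k-\tau_kc_k$, where
\[
c_k=\|u_{k+1}-w^*\|^2-\|u^*-w^*\|^2+\Big(\frac{\delta}{\tau_k}-M\Big)D_k.
\]
\end{lemma}

\begin{proof}
By the definition of $x_k$,
\begin{align*}
s(x_k-x_{k+1})&=-sd_{k+1}+(\theta_1+\theta_2)(d_k-d_{k+1})+\theta_2(d_{k-1}-d_k)-g_k+g_{k+1}\\
&=v_k-u_{k+1}+g_{k+1}.
\end{align*}
By \eqref{iter}, $v_k-u_{k+1}-\gamma Gu_k+\lambda_k(w^*-v_k)\in\gamma Fu_{k+1}$. Adding $\gamma Gu_{k+1}$ and dividing by $s$ gives \eqref{res}.

As $F+G$ is monotone and $u^*$ is one of its zeros, $\langle a_k,u_{k+1}-u^*\rangle\ge0$. We expand the two parts of this inner product by \eqref{four}. For the first part, we use $\|d_{k+1}-e_k\|^2\ge\frac12\|d_{k+1}\|^2-\|e_k\|^2$ and the bound \eqref{small} on $2\|e_{k+1}\|^2$:
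\begin{align}
&2\langle x_k-x_{k+1},u_{k+1}-u^*\rangle\notag\\
&\quad=\|x_k-u^*\|^2-\|x_{k+1}-u^*\|^2+\|e_{k+1}\|^2-\|d_{k+1}-e_k\|^2\notag\\
&\quad\le\|x_k-u^*\|^2+\|e_k\|^2-\|x_{k+1}-u^*\|^2-\|e_{k+1}\|^2+\beta\|d_k\|^2-(\tfrac12-\alpha)\|d_{k+1}\|^2\notag\\
&\quad=E_k-E_{k+1}-\delta D_k.\label{first}
\end{align}
The last equality holds because $\frac12-\alpha=\beta+3\delta$. For the second part, we drop the term $-\|v_k-u^*\|^2$ and use \eqref{small}:
\begin{equation}\label{second}
2\langle w^*-v_k,u_{k+1}-u^*\rangle\le\|u^*-w^*\|^2-\|u_{k+1}-w^*\|^2+MD_k.
\end{equation}
Adding $\tau_k$ times \eqref{second} to \eqref{first} yields $0\le E_k-E_{k+1}-\tau_kc_k$.
\end{proof}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $\lambda_k\to0$ and $\sum_{k=1}^\infty\lambda_k=\infty$. Then the iterates $u_k$ of Algorithm~\ref{alg} converge strongly to $P_{\zer(F+G)}w^*$.
\end{theorem}

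\begin{proof}
We first show that
\begin{equation}\label{claim}
\text{if }k_j\to\infty\text{ and }\limsup_j c_{k_j}\le0,\text{ then }E_{k_j+1}\to0.
\end{equation}
In this paragraph $k$ runs through $\{k_j\}$. Since $\delta/\tau_k-M\to\infty$, the definition of $c_k$ gives
\[
D_k\to0\qquad\text{and}\qquad\limsup\|u_{k+1}-w^*\|\le\|u^*-w^*\|.
\]
By \eqref{small}, $e_k\to0$, $e_{k+1}\to0$, and $v_k$ is bounded. Hence $a_k=e_k-e_{k+1}-d_{k+1}+\tau_k(w^*-v_k)\to0$. By \eqref{res} and Lemma~\ref{near} with $A=\frac\gamma s(F+G)$, we get $u_{k+1}\to u^*$. So each of the four terms of $E_{k+1}$ tends to $0$, which proves \eqref{claim}.

Now fix $\varepsilon>0$. There is an $N\ge1$ such that every $k\ge N$ satisfies $E_{k+1}\le\varepsilon$ or $c_k\ge1/N$. Indeed, otherwise we could choose for each $j$ an index $k_j\ge j$ with $E_{k_j+1}>\varepsilon$ and $c_{k_j}<1/j$, contrary to \eqref{claim}. Lemma~\ref{energy} therefore gives $E_{k+1}\le\max\{\varepsilon,E_k-\tau_k/N\}$ for all $k\ge N$, and by induction
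\[
E_{n+1}\le\max\Big\{\varepsilon,\ E_N-\frac1N\sum_{k=N}^n\tau_k\Big\}\qquad(n\ge N).
\]
Since $\sum_k\tau_k=\infty$, the right-hand side equals $\varepsilon$ for all large $n$. Thus $E_k\to0$, and
\[
\|u_k-u^*\|^2\le2\|x_k-u^*\|^2+2\|e_k\|^2\le2E_k\to0.\qedhere
\]
\end{proof}

\section{Applications}\label{appl}

The three applications in \cite[Section~4]{Tran} carry over to the range \eqref{par}. In each of them we assume \eqref{par}, $\lambda_k\to0$, $\sum_k\lambda_k=\infty$, and that a solution exists. Let $f:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Then $\partial f$ is maximal monotone and $J_{\gamma\partial f}=\prox_{\gamma f}$ \cite{BC}.

\subsection{Constrained optimization}
Let $h:H\to\R$ be convex with an $L$-Lipschitz gradient. The minimizers of $f+h$ are the zeros of $\partial f+\nabla h$. Hence \eqref{iter} with $F=\partial f$ and $G=\nabla h$ converges strongly to the minimizer nearest to $w^*$.

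\subsection{Mixed variational inequalities}
Let $T:H\to H$ be monotone and $L$-Lipschitz. A point $u$ satisfies
\[
\langle Tu,y-u\rangle+f(y)\ge f(u)\qquad\text{for all }y\in H
\]
exactly when $0\in\partial f(u)+Tu$. Hence \eqref{iter} with $F=\partial f$ and $G=T$ converges strongly to the solution nearest to $w^*$.

\subsection{Variational inequalities}
In the preceding case, let $f$ be the indicator function of a nonempty closed convex set $K$. Then $J_{\gamma F}=P_K$. The limit is the point nearest to $w^*$ among those $u\in K$ that satisfy $\langle Tu,y-u\rangle\ge0$ for all $y\in K$.

\section{Conclusion}\label{concl}

Strong convergence of the FRAB algorithm with two inertial terms follows from the single energy inequality of Lemma~\ref{energy}. Once the iteration is defined, the proof uses only that $F+G$ is maximal monotone with a zero and that $G$ is Lipschitz. The step size and the inertial parameters are restricted only by $s>0$ and $\alpha+\beta<\frac12$, which keep the correction $x_k-u_k$ within half of the larger of the last two step lengths.

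\end{document}
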